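# THE MINIMAX VARIATIONAL GAP OF GAUSSIAN REVERSE CHAINS OVER ALL DATA-INDEPENDENT FORWARD PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the pathwise KL error, or variational gap, of a diffusion model with $T$ Gaussian reverse steps can be reduced by redesigning its forward process. The forward process may be non-Gaussian, nonlinear and non-Markov, with latents of any dimension, provided that it and the final decoder are fixed before the data law is chosen. We determine the minimax gap up to universal constants, for every $T$, on two classes. The first consists of all laws on $N$ symbols, with $H=\log N$. The second consists of laws on a ball of radius $\sqrt d$ in $\mathbb R^d$, smoothed by Gaussian noise of variance $\eta\le1$, with $H=d\log(1+1/\eta)$. On both, the gap has order $\min\{H/T,H^2/T^2\}$ when reverse covariances are fitted to the data, and order $H/T$ when they are prescribed. Hence no data-independent forward process improves on the worst-case $1/T^2$ rate of moment-matched DDPMs. For the DDPM chain with a fixed, sufficiently wide log-SNR range, the $d^3/T^2$ bound for the linear log-SNR schedule improves to $d^2/T^2$, and no schedule has a smaller worst-case order when $T\gtrsim d$.

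## 1 INTRODUCTION

A denoising diffusion probabilistic model (DDPM) pairs a fixed noising process with a chain of learned Gaussian transitions (Ho et al., 2020). The exact reverse conditionals are generally not Gaussian, so the variational bound exceeds the entropy of the data however well the model is trained. Anonymous (2026) bounds the bulk of this excess by $O(d^3/T^2)$ at fixed endpoints and shows that a linear log-SNR schedule minimizes the bound.

The schedule is only one part of the forward process. One can also drop the Markov property (Song et al., 2021), add momentum variables (Dockhorn et al., 2022), blur the data (Hoogeboom & Salimans, 2023), or first apply a fixed nonlinear encoder. This paper determines how much all such changes can achieve in the worst case.

**Problem Setup.** A *$T$-step scheme* consists of a forward kernel $F(dz\mid x)$ and a decoder $D(dx\mid z)$. Here $z=(z_1,\dots,z_T)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_T}$, the dimensions are arbitrary, and latents are numbered in the order of generation. A *Gaussian chain* is a law
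$$\mathbb Q(dz)=\prod_{t=1}^T g_t(z_t\mid z_{<t})\,dz,$$
where $g_t$ is a nondegenerate Gaussian density whose mean and covariance are measurable functions of the whole history.

Let $\mathcal G_2$ be the set of all Gaussian chains. Let $\mathcal G_1$ be the subset whose covariance functions are prescribed as part of the scheme. Thus $k\in\{1,2\}$ counts the moments that can be fitted. For a data law $P$, define
$$\mathrm{Gap}_k(P):=\inf_{\mathbb Q\in\mathcal G_k}D_{\rm KL}\big(P(dx)F(dz\mid x)\,\big\|\,\mathbb Q(dz)D(dx\mid z)\big).$$
For discrete data, this is the best expected variational bound on negative log-likelihood, minus the entropy of $P$. We consider two classes, each with a size parameter $H$:

- $\mathcal P_N$ contains all laws on $[N]=\{1,\dots,N\}$, where $N\ge2$. Here $H:=\log N$.
- $\mathcal P_{d,\eta}$ contains the laws of $U+\sqrt\eta\,W$, where $\|U\|^2\le d$, $W\sim\mathcal N(0,I_d)$ is independent of $U$, and $0<\eta\le1$. Here $H:=d\log(1+1/\eta)$.

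Our question is:

*What is the order of $\ \mathcal R_k(\mathcal P,T):=\inf_{\text{$T$-step schemes}}\ \sup_{P\in\mathcal P}\mathrm{Gap}_k(P)$?*

Throughout, $\varphi_k(r):=\min\{r,r^k\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, unless a subscript indicates a dependence.

**Our Contributions.**

- **A lower bound valid for every forward kernel.** The errors on four nearby data laws together control the sixth variation of a posterior martingale (Theorems 1 and 2). The constant is independent of the latent dimensions.
- **The minimax gap for every number of steps.** On both classes, $\mathcal R_k\asymp\varphi_k(H/T)$ (Theorem 4). A worst-case gap of $\varepsilon\le1$ therefore takes $\Theta(H/\sqrt\varepsilon)$ steps with fitted covariances and $\Theta(H/\varepsilon)$ steps with prescribed ones. The schemes attaining these rates use latents of dimension exponential in $H$.
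- **Consequences for DDPMs.** For a fixed, sufficiently wide log-SNR range, the worst-case coefficient of $1/T^2$ in the bulk error has order $d^2$ (Corollary 1). For 8-bit images, the lower bound persists when a pixelwise decoder is learned (Corollary 2).

**Paper Structure.** Section 2 splits the gap into one-step terms, and Section 3 gives two obstructions for a single step. Section 4 turns them into lower bounds for arbitrary forward processes. Section 5 solves the minimax problem, and Section 6 returns to DDPMs. Longer proofs are in Appendix A.

### 1.1 Related Work

For Gaussian noising, Reeves & Pfister (2025) compute the path KL of the mean-matched chain exactly. They also obtain $O(1/T^2)$ under covariance matching for sub-Gaussian data, with a dimension-dependent constant. Akhtar et al. (2026) prove $O(R^6/T^2)$ for data in a ball of radius $R$ and SNR increments $O(1/T)$. Anonymous (2026) needs only a second moment. Our upper bounds build on the identities of Reeves & Pfister and of Anonymous. Gaussian observations of one-hot vectors, which we also use, appear in Graves et al. (2023).

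The closest lower bounds fix the forward process. Chen et al. (2023, Theorem 7) show that the path KL of the standard sampler can be $\Omega(d/T)$. Xun & Price (2026) use random codebooks to show that $\widetilde\Omega(\sqrt d)$ queries to approximate scores are necessary for sampling, and nearly matching samplers are given in arXiv:2612.27482 and arXiv:2612.31494. Those results concern oracle access and the output law. Ours concern the variational bound, and they hold even when the reverse chain knows $P$ exactly.

In the Gaussian channel, the posterior over a codebook collapses abruptly onto one codeword (Biroli et al., 2024). Gao & Jiao (2026) exhibit codebooks for which the resulting spike in posterior covariance lasts an expected log-noise time of order $1/d$. Proposition 1 finds a comparably abrupt transition in an arbitrary channel, using information densities in the manner of Han & Verdú (1993). We know of no earlier work determining the gap over all data-independent forward processes.

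## 2 DECOMPOSITION OF THE GAP

Write $PF$ for the law of $Z$ when $X\sim P$. For a path law $\mathbb P$, put $\mathcal E_k(\mathbb P):=\inf_{\mathbb Q\in\mathcal G_k}D_{\rm KL}(\mathbb P\|\mathbb Q)$, so that $\mathcal E_2\le\mathcal E_1$. Let $q_t$ be the conditional law of $Z_t$ given $Z_{<t}$ under $\mathbb P$. Two applications of the chain rule give
$$\mathrm{Gap}_k(P)=\mathcal E_k(PF)+\underbrace{\mathbb E\,D_{\rm KL}\big(\mathcal L(X\mid Z)\,\|\,D(\cdot\mid Z)\big)}_{\text{decoder cost}},\tag{1}$$
$$D_{\rm KL}(\mathbb P\|\mathbb Q)=\sum_{t=1}^T\mathbb E_{\mathbb P}\,D_{\rm KL}(q_t\|g_t).\tag{2}$$

A law $q$ at finite divergence from a Gaussian density has a density and a finite second moment. Let $g_q$ be the Gaussian with the mean and covariance of $q$. For any Gaussian density $g$, the function $\log(g_q/g)$ is quadratic, so
$$D_{\rm KL}(q\|g)=D_{\rm KL}(q\|g_q)+D_{\rm KL}(g_q\|g).\tag{3}$$
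Whenever $\mathcal E_2(\mathbb P)$ is finite, it is therefore attained by the moment-matched chain.

## 3 ONE-STEP GAUSSIAN APPROXIMATION: TWO OBSTRUCTIONS

Because $F$ is fixed, mixing data laws also mixes their reverse conditionals. We show in two ways that Gaussian fits cannot follow such mixtures.

### 3.1 Segments leave the Gaussian family

**Theorem 1** (Four-point inequality; proof in Appendix A.1). *There is a universal $\delta\in(0,1/100]$ with the following property. Let $q$ be a density on $\mathbb R^n$, and let $u$ satisfy $|u|\le\delta$ and $\int uq=0$. Put $q_j:=(1+\tau_ju)q$, where $\tau_0=0$ and $\tau_j\in[j-\frac12,j]$ for $j=1,2,3$. Then, for all Gaussian densities $g_0,\dots,g_3$,*
$$\sum_{j=0}^3D_{\rm KL}(q_j\|g_j)\gtrsim\int u^{2k+2}q\tag{4}$$
*with $k=2$. If the $g_j$ share a covariance, (4) holds with $k=1$. The constant does not depend on $n$.*

*Proof sketch.* If all four fits are good, each function $\log(1+\tau_ju)$ is close to a quadratic polynomial. Taking linear combinations, both $v=\log(1+\tau_1u)$ and $v^3$ are close to quadratics. A Hermite expansion shows that this forces $v$ to be small.

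### 3.2 Light components barely affect the fit

**Lemma 1** (Leave-one-out stability; proof in Appendix A.2). *Let $q=(1-w)q'+wq^*$, where $q'$ and $q^*$ are densities with finite second moments. Put $\rho:=D_{\rm KL}(q^*\|g_q)$. If $0<w\le1/400$ and $\sqrt w\rho\le1$, then*
$$D_{\rm KL}(q^*\|g_{q'})\le\rho+48\sqrt w\,\rho.$$

## 4 APPLICATION TO ARBITRARY FORWARD PROCESSES

### 4.1 A martingale inequality

**Theorem 2** (The error controls posterior variation). *Let $F$ be any forward kernel, $P$ any data law, and $f$ a measurable function of the data with values in $[0,1]$. Define the probability laws $P^j\propto(1+j\delta f)P$, with $\delta$ from Theorem 1. With $X\sim P$, put $M_t:=\mathbb E[f(X)\mid Z_{\le t}]$. Then*
$$\sum_{j=0}^3\mathcal E_k(P^jF)\gtrsim\mathbb E\sum_{t=1}^T|M_t-M_{t-1}|^{2k+2}\ge\frac{\mathrm{Var}(M_T)^{k+1}}{T^k}.\tag{5}$$

*Proof.* We may assume the left side is finite, so that $PF$ has conditional densities $q_t$. On $z_{\le t}$, the density of $P^jF$ relative to $PF$ is $(1+j\delta M_t)/(1+j\delta M_0)\ge\frac12$. The conditional densities of $P^jF$ are therefore $(1+\tau_ju)q_t$, where
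$$u=\delta(M_t-M_{t-1}),\qquad \tau_j=\frac{j}{1+j\delta M_{t-1}}.$$
These satisfy the hypotheses of Theorem 1 at almost every history.

Take any four chains in $\mathcal G_k$ and expand their divergences by (2). Replace each expectation under $P^jF$ by one under $PF$, losing at most a factor of two, and apply (4). This gives the first inequality. The second follows from Hölder's inequality and the orthogonality of martingale increments. □

**Remark 1.** Suppose $X$ can be recovered from $Z$. Then $\mathrm{Var}(M_T)=\mathrm{Var}_P(f)$. Near any nondegenerate $P$ there are thus four laws, independent of $F$ and $T$, whose errors sum to $\Omega(1/T^2)$. Their densities relative to $P$ lie within 3% of one.

### 4.2 Random codebooks

To obtain the dependence on $H$, we adapt the data law to the forward process.

**Theorem 3** (Cost of revealing information). *Let $N\ge2$ and $\alpha\in(0,1]$, and let $F_1,\dots,F_N$ be laws of $T$-step paths. Suppose that $I(X;Z)\ge\alpha\log N$ when $X$ is uniform on $[N]$ and $Z\sim F_X$. Then*
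$$\mathcal E_k^*:=\sup_{p\in\mathcal P_N}\mathcal E_k\Big(\sum_xp(x)F_x\Big)\gtrsim_\alpha\varphi_k\Big(\frac{\log N}T\Big).$$

We first fix notation. Let $\bar F:=N^{-1}\sum_xF_x$, and let $\ell_t(x)\in[0,N]$ be the likelihood ratio of $F_x$ to $\bar F$ on $z_{\le t}$. Draw a codebook $\mathbf x=(x_1,\dots,x_m)$ of independent uniform symbols, and define
$$p_{\mathbf x}:=\frac12\mathrm{Unif}[N]+\frac1{2m}\sum_{i=1}^m\delta_{x_i},\qquad \mathbb P_{\mathbf x}:=\sum_xp_{\mathbf x}(x)F_x,\qquad L_t:=\frac1m\sum_{i=1}^m\ell_t(x_i).$$
On $z_{\le t}$, the density of $\mathbb P_{\mathbf x}$ relative to $\bar F$ is $(1+L_t)/2$.

The *planted law* $\mathbb P^*$ draws $\mathbf x$ and then $Z\sim F_{x_1}$. Under $\mathbb P^*$, the path has law $\bar F$ and is independent of $x_2,\dots,x_m$. The law of $(x_1,Z)$ does not depend on $m$. If $\Phi(\mathbf x,Z)\ge0$ is symmetric in the codewords, then
$$\mathbb E^*\Phi\le2\,\mathbb E_{\mathbf x}\mathbb E_{\mathbb P_{\mathbf x}}\Phi,\tag{6}$$
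because $m^{-1}\sum_iF_{x_i}\le2\mathbb P_{\mathbf x}$.

Finally, put $J:=\lfloor\frac\alpha4\log_4N\rfloor$ and $\mathsf A:=\{\ell_T(x_1)\ge4^{2J}\}$. The variable $\log\ell_T(x_1)$ is at most $\log N$ and has mean at least $\alpha\log N$. Since $4^{2J}\le N^{\alpha/2}$,
$$\mathbb P^*(\mathsf A)\ge\alpha/2.\tag{7}$$

### 4.3 Many steps

On $\mathsf A$, the likelihood ratio crosses order $\log N$ scales in $T$ steps, so it crosses a typical scale quickly. We choose the codebook size so that a bounded posterior martingale moves by a constant amount during that crossing.

**Proposition 1** (An abrupt posterior transition). *Under the hypotheses of Theorem 3, $\mathcal E_k^*\gtrsim_\alpha(1+T/\log N)^{-k}$.*

*Proof.* Set $K:=8/\alpha$, and suppose first that $4^J\ge4K$. Let $\theta_j$ be the first time at which $\ell_t(x_1)\ge K4^j$, with hitting times set to infinity if they do not occur. On $\mathsf A$ we have $\theta_1\le\dots\le\theta_{J+1}\le T$. At least half of the $J$ consecutive differences are then at most $n:=\lfloor2T/J\rfloor$. By (7), some deterministic $j\in[J]$ satisfies
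$$\mathbb P^*\big(\theta_{j+1}\le\min\{T,\theta_j+n\}\big)\ge\alpha/4.$$
Take $m=4^j$.

Given $x_2,\dots,x_m$, the process $m^{-1}\sum_{i\ge2}\ell_t(x_i)$ is a nonnegative martingale in the filtration of $Z$, starting below one. It reaches $K$ with probability at most $1/K=\alpha/8$. Let $\sigma$ and $\sigma'$ be the first times at which $L_t\ge2K$ and $L_t\ge4K$. If that martingale stays below $K$, then $\theta_j\le\sigma\le\sigma'\le\theta_{j+1}$. Hence the event
$$\mathsf B:=\{\sigma'\le\min\{T,\sigma+n\}\}$$
has planted probability at least $\alpha/8$. It is symmetric in the codewords, so (6) provides a fixed codebook with $\mathbb P_{\mathbf x}(\mathsf B)\ge\alpha/16$.

Apply Theorem 2 with $P=p_{\mathbf x}$ and $f(x)=1-1/(2Np_{\mathbf x}(x))$. Then $M_t=L_t/(1+L_t)$. Since $L_0=1$, we have $\sigma\ge1$. Let $\nu:=\min\{\sigma',\sigma+n,T\}$. On $\mathsf B$,
$$M_\nu-M_{\sigma-1}\ge\beta:=\frac1{1+2K}-\frac1{1+4K}.$$
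Optional stopping under $\mathbb P_{\mathbf x}$ gives
$$\frac{\alpha\beta^2}{32}\le\mathbb E\big[(M_\sigma-M_{\sigma-1})^2+(M_\nu-M_\sigma)^2;\ \sigma\le T\big]=\mathbb E\sum_{t=\sigma}^{\nu}(M_t-M_{t-1})^2.$$
The sum has at most $n+1$ terms. By Hölder's inequality, the middle expression in (5) is $\gtrsim_\alpha(n+1)^{-k}$. Since $J\gtrsim_\alpha\log N$, the claim follows.

If instead $4^J<4K$, then $N$ is bounded in terms of $\alpha$. Take $P$ uniform and $f=\mathbf 1_{\{x\}}$, so that $M_T=\ell_T(x)/N$. Jensen's inequality gives
$$\sum_x\mathrm{Var}_{\bar F}\big(\ell_T(x)/N\big)=\frac{\mathbb E\,\ell_T(X)-1}N\ge\frac{2^\alpha-1}N.$$
For some $x$, (5) therefore yields $\mathcal E_k^*\gtrsim_\alpha T^{-k}$, which suffices. □

### 4.4 Few steps

Proposition 1 saturates at a constant when $T<\log N$. In that range the likelihood ratio skips many scales in one step. The planted codeword then goes from negligible posterior weight to a very large likelihood, and Lemma 1 shows that the Gaussian fit cannot anticipate this.

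**Proposition 2** (Cost of skipped scales; proof in Appendix A.3). *Under the hypotheses of Theorem 3, there is $r_0=r_0(\alpha)$ such that $\log N\ge r_0T$ implies $\mathcal E_2^*\gtrsim_\alpha(\log N)/T$.*

*Proof of Theorem 3.* Put $r=(\log N)/T$. If $r\le r_0$, Proposition 1 gives $\mathcal E_k^*\gtrsim_\alpha r^k$. Otherwise Proposition 2 gives $\mathcal E_1^*\ge\mathcal E_2^*\gtrsim_\alpha r$. □

## 5 FORWARD PROCESS OPTIMIZATION

The matching schemes are built from Gaussian diffusions. Let $\mathbb E\|U\|^2<\infty$ and $Y_\gamma:=\gamma U+B_\gamma$, where $B$ is an independent standard Brownian motion. This is a Markov process indexed by the SNR $\gamma$. Given $Y_b$, its path on $[0,b]$ is a Brownian bridge, whatever the law of $U$.

For $0\le a<b$, let $\mathcal K_2(a,b)$ be the expected divergence of $\mathcal L(Y_b\mid Y_a)$ from its moment-matched Gaussian. Define $\mathcal K_1(a,b)$ in the same way, but with covariance fixed at $(b-a)I$. Put
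$$\mu_k(\gamma):=\mathbb E\|U-\mathbb E[U\mid Y_\gamma]\|^{2k}.$$

**Proposition 3** (Accumulated error of a Gaussian diffusion; proof in Appendix A.4). *Let $0\le\gamma_0<\dots<\gamma_T$ have nondecreasing increments $\Delta_t:=\gamma_t-\gamma_{t-1}$, and set $\Delta_0:=0$. If $\gamma_0=0$, assume $\mathbb E\|U\|^4<\infty$. Then*
$$\sum_{t=1}^T\mathcal K_k(\gamma_{t-1},\gamma_t)\le\frac32\sum_{t=1}^T(\Delta_t^k-\Delta_{t-1}^k)\,\mu_k(\gamma_{t-1}).\tag{8}$$

**Theorem 4** (Minimax gap). *Let $\mathcal P$ be $\mathcal P_N$ or $\mathcal P_{d,\eta}$, with the corresponding $H$. For every $T\ge1$,*
$$\mathcal R_2(\mathcal P,T)\asymp\min\Big\{\frac HT,\frac{H^2}{T^2}\Big\},\qquad\mathcal R_1(\mathcal P,T)\asymp\frac HT.$$

*Proof.* Appendix A.5 proves the upper bounds. On $\mathcal P_N$, it diffuses the one-hot encoding of the data. On $\mathcal P_{d,\eta}$, it first generates a quantized noisy copy of the data in this way, and then runs a diffusion in $\mathbb R^d$.

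For the lower bounds, we find laws $P_1,\dots,P_N$ in the class such that $\log N\gtrsim H$ and $I(V;X)\ge2\alpha\log N$. Here $V$ is uniform on $[N]$, $X\sim P_V$, and $\alpha>0$ is universal. In $\mathcal P_N$, take the point masses.

In $\mathcal P_{d,\eta}$, let $b:=1+\lfloor\eta^{-1/2}\rfloor\ge2$. Take the laws $\mathcal N(v,\eta I_d)$, with $v$ on the regular grid in $[-1,1]^d$ having $b$ points per axis. Then $\log N=d\log b\ge H/3$. The grid spacing is at least $2\sqrt\eta$, so rounding recovers each coordinate of $v$ with probability above $2/3$. By independence of the coordinates and data processing,
$$I(V;X)\ge d\,D_{\rm KL}\big(\mathrm{Ber}(2/3)\|\mathrm{Ber}(1/b)\big)\gtrsim d\log b.$$

Now fix a scheme, and let $G$ be its worst-case gap. Averaging the decoder costs of the laws $P_v$ gives
$$I(V;X\mid Z)\le\mathbb E\,D_{\rm KL}\big(\mathcal L(X\mid Z,V)\|D(\cdot\mid Z)\big)\le G.$$
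If $G\ge\alpha\log N$, we are done. Otherwise $I(V;Z)\ge I(V;X)-G\ge\alpha\log N$. Both classes are convex, so Theorem 3, applied to the path laws $P_vF$, completes the proof. □

**Remark 2** (Both restrictions are needed). If the scheme may depend on $P\in\mathcal P_N$, one step has zero gap. Cut $\mathbb R$ into intervals of standard Gaussian mass $P(x)$, and draw $Z_1$ from the Gaussian conditioned on the interval of $X$. If instead reverse kernels may be mixtures of two Gaussians, $\lceil\log_2N\rceil$ steps give an arbitrarily small gap. Let $Z_t$ be a large multiple of the $t$-th bit of $X$ plus standard Gaussian noise.

## 6 CONSEQUENCES FOR DDPMS

### 6.1 The bulk error

The states of a DDPM with data $U$ are rescalings of $Y_{\gamma_0},\dots,Y_{\gamma_T}$, where $0<\gamma_0<\dots<\gamma_T$ are its SNR values. The bulk error of Anonymous (2026) is $\mathcal B:=\sum_{t=1}^T\mathcal K_2(\gamma_{t-1},\gamma_t)$, where our $T$ counts bulk steps. Put $\Lambda:=\log(\gamma_T/\gamma_0)$. For $T\ge\Lambda$, the optimized bound in that paper has order $d^3\Lambda^3/T^2$.

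**Corollary 1** (Dimension dependence of the bulk error).

*(a) If $T\ge\Lambda$, then for every law on $\mathbb R^d$ with a finite second moment, the linear log-SNR schedule satisfies*
$$\mathcal B\le96\,d(d+2)(1+2\Lambda)\Lambda^2/T^2.$$

*(b) There is a universal $\Lambda_0$ such that, for every schedule with $\Lambda\ge\Lambda_0$, some boundedly supported law on $\mathbb R^d$ has $\mathcal B\gtrsim\varphi_2(d\Lambda/T)$.*

*Proof.* (a) We have $U-\mathbb E[U\mid Y_\gamma]=-(B_\gamma-\mathbb E[B_\gamma\mid Y_\gamma])/\gamma$, so $\mu_2(\gamma)\le16d(d+2)/\gamma^2$. With $h=\Lambda/T\le1$, the increments satisfy $\Delta_t\le2h\gamma_{t-1}$. For $t\ge2$ they also satisfy $\Delta_t^2-\Delta_{t-1}^2\le2h\Delta_t^2$. Substitute these bounds into (8).

(b) Rescale the data so that $\gamma_0=1$, and set $\eta=e^{-\Lambda}$. Prepend $T$ equal steps on $[0,1]$. Together with the decoder $X=\eta Y_{1/\eta}$, this is a $2T$-step scheme for $\mathcal P_{d,\eta}$ with zero decoder cost. By Theorem 4, some $U$ with $\|U\|^2\le d$ has total error $\gtrsim\varphi_2(d\Lambda/T)$.

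By (8) and $\mathcal K_2\le\mathcal K_1$, the added steps contribute $\lesssim\varphi_2(d/T)\le\varphi_2(d\Lambda/T)/\Lambda$. For large $\Lambda_0$, this is at most half of the lower bound. □

### 6.2 Learned pixel decoders

Image DDPMs end with a learned decoder that treats pixel values as conditionally independent. This freedom does not remove the obstruction.

**Corollary 2** (Pixelwise decoders). *Let the data space be $\{0,\dots,255\}^d$ with $d\ge2$, and fix any $T$-step forward kernel. Allow the decoder to depend on $P$, subject to each $D(\cdot\mid z)$ being a product measure. Then some $P$ still has gap $\gtrsim\varphi_k(d/T)$.*

*Proof.* A Hamming ball of radius $\lfloor d/2\rfloor$ has at most $2^d16^d$ points. Greedy selection therefore gives a code of size $N\ge8^d$ in which any $\lceil d/2\rceil$ coordinates determine the codeword. Let $X$ be uniform on this code, and write $\mathrm{Ent}$ for Shannon entropy. Averaging subadditivity over coordinate sets of that size gives
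$$\mathrm{Ent}(X\mid Z)\le\tfrac23\sum_i\mathrm{Ent}(X_i\mid Z).$$
Any product decoder thus costs at least $\sum_i\mathrm{Ent}(X_i\mid Z)-\mathrm{Ent}(X\mid Z)\ge\frac12\mathrm{Ent}(X\mid Z)$. Either the last quantity exceeds $\frac14\log N$, or $I(X;Z)\ge\frac12\log N$ and Theorem 3 applies. □

## 7 CONCLUSION

On finite alphabets and on smoothed bounded data, the best data-independent scheme with Gaussian reverse kernels has worst-case gap of order $\min\{H/T,H^2/T^2\}$. The lower bound uses only that the forward process acts linearly on the data law and must reveal order $H$ nats in $T$ steps. Fitting covariances improves the minimax order only once $T$ exceeds $H$.

These are worst-case results about the variational gap. They do not bound the divergence of the output law from below, and we have not optimized their constants. For the ordinary DDPM chain with $T\ge d\Lambda$, Corollary 1 settles the dependence on $d$ and $T$ but leaves a factor of $\Lambda$ between its two bounds.

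## A PROOFS OF THE REMAINING RESULTS

### A.1 Proof of Theorem 1

Implicit constants in this proof do not depend on $\delta$, which is chosen small at the end. Let $\varepsilon^2$ be the left side of (4). We may assume $\varepsilon\le\delta$, since otherwise (4) is immediate. KL divergence dominates squared Hellinger distance, so $\int(\sqrt{q_j}-\sqrt{g_j})^2\le\varepsilon^2$.

Write $\|\cdot\|$ for the norm of $L^2(g_0)$, and set $[\xi]:=\|\min\{1,|\xi|\}\|$. This functional is subadditive, and $[b\xi]\le\max\{1,|b|\}[\xi]$ for scalars $b$.

For a polynomial $p$ of degree at most six, Gaussian hypercontractivity gives $\|p\|_{L^r(g_0)}\le(r-1)^3\|p\|$ for $r\ge2$ (Janson, 1997, Theorem 5.10). The Paley–Zygmund inequality then gives $g_0(|p|\ge\|p\|/2)\gtrsim1$. Consequently,
$$[p]\gtrsim\min\{1,\|p\|\}.\tag{9}$$
In particular, $\|p\|\lesssim[p]$ whenever $[p]$ is below a universal constant.

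**Log-likelihood ratios are nearly polynomial.** Put $A_j:=\log(g_j/g_0)$, a polynomial of degree at most $k$. Put $v_j:=\log(1+\tau_ju)$, so that $|v_j|\le4\delta$. Then
$$\|e^{A_j/2}-e^{v_j/2}\|\le\|\sqrt{g_j}-\sqrt{q_j}\|_{L^2(dz)}+\|e^{v_j/2}(\sqrt q-\sqrt{g_0})\|_{L^2(dz)}\le3\varepsilon.$$
For real $a$ and $|v|\le1$,
$$\min\{1,|a^{k+1}-v^{k+1}|\}\lesssim\min\{1,|a-v|\}\lesssim|e^{a/2}-e^{v/2}|.$$
Writing $A:=A_1$ and $v:=v_1$, we obtain
$$[A_j-v_j]\lesssim\varepsilon,\qquad[A^{k+1}-v^{k+1}]\lesssim\varepsilon.\tag{10}$$
Thus $[A]\lesssim\delta$, and (9) gives $\|A\|\lesssim\delta$. Let $s:=\|u^{k+1}\|$. Since $|u|\lesssim|v|\le1$, (10) and hypercontractivity imply
$$s\lesssim[v^{k+1}]\lesssim\|A\|^{k+1}+\varepsilon.\tag{11}$$

**A power of $A$ is close to a polynomial of degree $k$.** The numbers $\tau_1,\tau_2,\tau_3$ lie in $[\frac12,3]$ and are $\frac12$-separated. Partial fractions therefore give coefficients $|b_j|\lesssim1$ with
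$$\frac{(k+1)\tau_1^{k+1}y^k}{\prod_{j=1}^{k+1}(1+\tau_jy)}=\sum_{j=1}^{k+1}\frac{b_j\tau_j}{1+\tau_jy}.$$
Integrating from $0$ to $u$ yields
$$\sum_jb_jv_j=(\tau_1u)^{k+1}+O(|u|^{k+2})=v^{k+1}+O(\delta|u|^{k+1}).$$
By (10), the polynomial $R:=A^{k+1}-\sum_jb_jA_j$ satisfies $[R]\lesssim\varepsilon+\delta s\lesssim\delta$. Its degree is at most six, so (9) gives
$$\|R\|\lesssim\varepsilon+\delta s.\tag{12}$$

**Hermite components.** We claim that
$$\|A\|^{k+1}\lesssim\|R\|.\tag{13}$$
After an affine change of variables, $g_0$ is standard and $g_1$ has mean $m$ and precision $\mathrm{diag}(\lambda_i)$. We then have the orthogonal decomposition $A=a+L+Q$, where
$$a=\tfrac12\sum_i(1-\lambda_i+\log\lambda_i-\lambda_im_i^2),\qquad L=\sum_i\lambda_im_iz_i,\qquad Q=\sum_i\beta_i(z_i^2-1),$$
and $\beta_i=(1-\lambda_i)/2$. Since $\|A\|\lesssim\delta$, every $\lambda_i$ lies in $[\frac12,\frac32]$. Hence $|a|\le\|L\|^2+\|Q\|^2$, and so $\|A\|\lesssim\|L\|+\|Q\|$.

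Let $\Pi_r$ project onto the Hermite polynomials of degree exactly $r$. For $r>k$, we have $\Pi_rR=\Pi_rA^{k+1}$. If $k=1$, then $Q=0$ and $\|\Pi_2R\|=\sqrt2\|L\|^2$, which proves (13).

If $k=2$, then $\Pi_6R=\Pi_6Q^3$. Summing over multi-indices $\nu$,
$$\|R\|^2\ge\sum_{|\nu|=3}\binom3\nu^2\beta^{2\nu}\prod_i(2\nu_i)!\ge8\Big(\sum_i\beta_i^2\Big)^3=\|Q\|^6.$$
Moreover, $\|\Pi_3(a+L)^3\|=\sqrt6\|L\|^3$. Hölder's inequality and hypercontractivity give $\|A^3-(a+L)^3\|\lesssim\|Q\|\|A\|^2$. Therefore
$$\|A\|^3\lesssim\|L\|^3+\|Q\|^3\lesssim\|R\|+\|R\|^{1/3}\|A\|^2,$$
and Young's inequality gives (13).

**Conclusion.** Combining (11)–(13) gives $s\lesssim\varepsilon+\delta s$. For small $\delta$, this implies $s\lesssim\varepsilon$. Finally,
$$\Big(\int u^{2k+2}q\Big)^{1/2}\le s+\|\sqrt q-\sqrt{g_0}\|_{L^2(dz)}\lesssim\varepsilon.\qquad\square$$

### A.2 Proof of Lemma 1

Put $\tilde z=(1,z)$. Let $S$, $S'$ and $S^*$ be the expectations of $\tilde z\tilde z^\top$ under $q$, $q'$ and $q^*$. By the Schur complement formula,
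$$\log g_q(z)=\text{const}-\tfrac12\log\det S-\tfrac12\tilde z^\top S^{-1}\tilde z,$$
where the constant depends only on the dimension. The same formula holds for $q'$ and $q^*$.

Let $1+\lambda_i$ be the eigenvalues of $S^{-1/2}S^*S^{-1/2}$, and let $|\lambda|$ be the Euclidean norm of $(\lambda_i)$. By (3),
$$\rho\ge D_{\rm KL}(g_{q^*}\|g_q)=\tfrac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\ge\frac{|\lambda|^2}{4(1+|\lambda|)}.$$
Thus $|\lambda|\le1+4\rho$ and $|\lambda|^2\le8\rho+16\rho^2$.

Put $v=w/(1-w)$. Since $S=(1-w)S'+wS^*$, the matrix $S^{-1/2}S'S^{-1/2}$ has the same eigenvectors, with eigenvalues $1-v\lambda_i$. The hypotheses give $v|\lambda|\le2w+8\sqrt w<\frac12$. Using $\log(1-y)\le-y$,
$$\int q^*\log\frac{g_q}{g_{q'}}=\frac12\sum_i\Big[\log(1-v\lambda_i)+\frac{v\lambda_i(1+\lambda_i)}{1-v\lambda_i}\Big]\le\frac12\sum_i\frac{v(1+v)\lambda_i^2}{1-v\lambda_i}.$$
The left side equals $D_{\rm KL}(q^*\|g_{q'})-\rho$. The right side is at most $2w(8\rho+16\rho^2)\le48\sqrt w\rho$. □

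### A.3 Proof of Proposition 2

We first record two maximal inequalities. Let $\mathbb P\ll\mathbb Q$ be path laws, and let $\Xi_t$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb Q$ on $z_{\le t}$, with $\Xi_0=0$. Then
$$\mathbb E_{\mathbb P}\max_t(-\Xi_t)\le1,\qquad\mathbb E_{\mathbb P}\max_t\Xi_t\le2D_{\rm KL}(\mathbb P\|\mathbb Q)+2\log2.\tag{14}$$
Indeed, $e^{-\Xi_t}$ is a $\mathbb P$-supermartingale and $e^{\Xi_t}$ is a $\mathbb Q$-martingale. Under the respective law, each maximum exceeds $y$ with probability at most $e^{-y}$. This proves the first bound and gives $\mathbb E_{\mathbb Q}e^{\max_t\Xi_t/2}\le2$. The second bound then follows from the Donsker–Varadhan inequality.

Use the notation of Section 4.2. Put $a:=\lfloor J/(8T)\rfloor$ and $\mathcal E:=\mathcal E_2^*$. By choosing $r_0$ large, we make $a$ as large as needed in terms of $\alpha$, and $a\gtrsim_\alpha(\log N)/T$. We may assume $\mathcal E\le a$. The conditional laws of each $F_x$ then have densities and finite second moments, after modification on null sets.

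**Choice of the codebook size.** Let $\iota_t:=\log_4\ell_t(x_1)$ for $0\le t\le T$. For each $t$, at most $2a$ integers $j$ satisfy $|\iota_t-j|<a$. Also, $2a(T+1)\le J/2$. By (7), there is a deterministic $j\in[J]$ for which
$$\mathsf B:=\mathsf A\cap\{|\iota_t-j|\ge a\text{ for all }t\}$$
has planted probability at least $\alpha/4$. Take $m=4^j$.

Let $\mathbb Q_{\mathbf x}$ be the moment-matched chain of $\mathbb P_{\mathbf x}$, with kernels $g_t$. Let $\Xi_t$ be the log-likelihood ratio of $\mathbb P_{\mathbf x}$ to $\mathbb Q_{\mathbf x}$. It is symmetric in the codewords, so (6) and (14) give
$$\mathbb E^*\max_t\Xi_t\le4\mathcal E+3,\qquad\mathbb E^*\max_t(-\Xi_t)\le2.\tag{15}$$

Remove the term $F_{x_1}/(2m)$ from $\mathbb P_{\mathbf x}$ and renormalize. Write $q_t'$ for the conditionals of the resulting law, and $\mathbb Q'$ for its moment-matched chain, with kernels $g_t'$. This chain depends only on $x_2,\dots,x_m$. If $q_t^*$ denotes the conditional of $F_{x_1}$, the conditional of $\mathbb P_{\mathbf x}$ is
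$$(1-w_{t-1})q_t'+w_{t-1}q_t^*,\qquad w_t:=\frac{\ell_t(x_1)}{m(1+L_t)}\le\min\{1,4^{\iota_t-j}\}.$$
Put $\rho_t:=D_{\rm KL}(q_t^*\|g_t)$. Stopping times below refer to the filtration generated by $\mathbf x$ and $Z_{\le t}$, in which $\rho_t$ is predictable.

**Steps at which the planted codeword is light.** The log-likelihood ratio of $F_{x_1}$ to $\mathbb Q_{\mathbf x}$ on $z_{\le t}$ is $\log(2mw_t)+\Xi_t$. Under $\mathbb P^*$, its increments have conditional means $\rho_t$. They are integrable, because the total expected divergence is finite by (15).

Let $\zeta_i$ be the first time at which $w_t>4^{-i-1}$, or $T$ if there is none. Optional stopping and (15) give
$$\mathbb E^*\sum_{t>\zeta_i}\rho_t=\mathbb E^*\Big[\log\frac{w_T}{w_{\zeta_i}}+\Xi_T-\Xi_{\zeta_i}\Big]\le(i+1)\log4+4\mathcal E+5.$$
If $4^{-i-1}<w_{t-1}\le4^{-i}$, then $t>\zeta_i$ and $\sqrt{w_{t-1}}\le2^{-i}$. Summing over $i\ge a$ and using $\mathcal E\le a$, we obtain
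$$\Gamma:=\mathbb E^*\sum_t\sqrt{w_{t-1}}\,\rho_t\,\mathbf 1\{w_{t-1}\le4^{-a}\}\lesssim a2^{-a}.\tag{16}$$

**The jump.** Let $\nu$ be the first $t\ge0$ at which $\iota_t>j-a$, or $t=T$, or $\sqrt{w_t}\rho_{t+1}>1$. On $\mathsf B$ we have $\iota_T>j-a$, so there are two cases.

- If $\iota_\nu>j-a$, then $\iota_\nu\ge j+a$, and hence $L_\nu\ge4^a$.
- Otherwise $\nu<T$, $w_\nu\le4^{-a}$ and $\sqrt{w_\nu}\rho_{\nu+1}>1$. By Markov's inequality, this has probability at most $\Gamma$.

It follows that
$$\mathbb E^*\log\frac{1+L_\nu}2\ge\Big(\frac\alpha4-\Gamma\Big)a\log4-\log2.\tag{17}$$

To bound the same quantity from above, identify laws with their marginal densities and write
$$\log\frac{1+L_\nu}2=\Xi_\nu+\sum_{t\le\nu}\log\frac{g_t}{g_t'}(Z_t\mid Z_{<t})+\log\frac{\mathbb Q'}{\bar F}(Z_{\le\nu}).$$
The first term has mean at most $4\mathcal E+3$, by (15).

Lemma 1 applies at every step $t\le\nu$, once $4^{-a}\le1/400$. At such a step, the summand is $\log(q_t^*/g_t')-\log(q_t^*/g_t)$. Both parts are integrable on $\{t\le\nu\}$, and their difference has conditional mean at most $48\sqrt{w_{t-1}}\rho_t$. The second term therefore has mean at most $48\Gamma$.

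Given $x_2,\dots,x_m$, the chain $\mathbb Q'$ is fixed and $Z\sim\bar F$. Bounding the third term by its maximum over time, (14) shows that its mean is at most one.

Comparing with (17),
$$\Big(\frac\alpha4-\Gamma\Big)a\log4\le4\mathcal E+48\Gamma+5.$$
By (16), this gives $\mathcal E\ge\alpha a/32$ for all sufficiently large $a$. □

### A.4 Proof of Proposition 3

It suffices to find nonincreasing functions $G_k$ with $0\le G_k\le\frac32\mu_k$ and
$$\mathcal K_k(a,b)\le(b-a)^k\big(G_k(a)-G_k(b)\big).\tag{18}$$
Summation by parts then gives (8).

**Prescribed covariances.** Reeves & Pfister (2025, Lemma 2, combined with the I-MMSE relation) give
$$\mathcal K_1(a,b)=\frac12\int_a^b(\mu_1(a)-\mu_1(s))\,ds.$$
Since $\mu_1$ is nonincreasing, we can take $G_1=\mu_1/2$.

**Fitted covariances.** Let $m_s$, $\Sigma_s$ and $\kappa_s$ be the mean, covariance and third central moment tensor of $U$ given $Y_s$. We use the following bound from Anonymous (2026, Theorem 1, Lemma 2, and equations (11) and (22)). If $\mathbb E\|U\|^2<\infty$, $\eta=1/b$ and $\eta+u=1/a$, then
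$$\mathcal K_2(a,b)\le\int_0^u\frac{y^2}4\Big(\frac{\eta+y}\eta\Big)^2\frac{\mathbb E\|\kappa_{1/(\eta+y)}\|_F^2}{(\eta+y)^6}\,dy.$$
Substituting $s=1/(\eta+y)$ gives, for $a>0$,
$$\mathcal K_2(a,b)\le\frac14\int_a^b(b-s)^2\,\mathbb E\|\kappa_s\|_F^2\,ds.\tag{19}$$
We therefore take $G_2(\gamma)=\frac14\int_\gamma^\infty\mathbb E\|\kappa_s\|_F^2\,ds$.

To bound $G_2$, suppose first that $U$ is centered and has a finite fourth moment. For square-integrable $\phi(U)$, the filtering equation states that
$$d\,\mathbb E[\phi(U)\mid Y_s]=\mathrm{Cov}(\phi(U),U\mid Y_s)\,d\bar B_s,$$
where $\bar B$ is a Brownian motion (Liptser & Shiryaev, 2001, Chapter 8). The martingale $\mathbb E[UU^\top\mid Y_s]$ thus has diffusion tensor
$$\Theta_{ijr}=\kappa_{ijr}+m_i\Sigma_{jr}+m_j\Sigma_{ir},$$
and the Itô isometry gives $\mathbb E\int_0^\infty\|\Theta_s\|_F^2\,ds\le\mathbb E\|U\|^4$.

Also $dm_s=\Sigma_s\,d\bar B_s$, so the drift of $\|m_s\|^4$ is at least $2\|m_s\|^2\|\Sigma_s\|_F^2$. Localization and conditional Jensen give
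$$2\,\mathbb E\int_0^\infty\|m_s\|^2\|\Sigma_s\|_F^2\,ds\le\mathbb E\|U\|^4.$$
Since $\|\kappa\|_F^2\le2\|\Theta\|_F^2+8\|m\|^2\|\Sigma\|_F^2$, we conclude that
$$\int_0^\infty\mathbb E\|\kappa_s\|_F^2\,ds\le6\,\mathbb E\|U\|^4.$$
Apply this conditionally on $Y_\gamma$ to $U-m_\gamma$, whose conditional law has all moments when $\gamma>0$. The result is $G_2(\gamma)\le\frac32\mu_2(\gamma)$.

It remains to extend (19) to $a=0$ when $\mathbb E\|U\|^4<\infty$. Writing $h$ for differential entropy and using $h(Y_b\mid Y_a)\le h(Y_b)$,
$$\mathcal K_2(a,b)\ge\tfrac12\mathbb E\log\det\big(2\pi e[(b-a)I+(b-a)^2\Sigma_a]\big)-h(Y_b),$$
with equality at $a=0$. By the filtering equation, $\Sigma_a\to\Sigma_0$ almost surely as $a\downarrow0$. Fatou's lemma gives $\mathcal K_2(0,b)\le\liminf_{a\downarrow0}\mathcal K_2(a,b)$, as required. □

### A.5 Upper bounds in Theorem 4

For each class we construct one scheme with $\mathrm{Gap}_k\lesssim(H/T)^k$ for both $k=1$ and $k=2$. This suffices because $\mathrm{Gap}_2\le\mathrm{Gap}_1$.

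**Finite alphabets.** Let $U=e_X\in\mathbb R^N$ be the one-hot encoding of $X$. Fix $\bar H\ge\max\{\log N,\log2\}$, and set $Z_t=Y_{\gamma_t}$, where
$$\gamma_t=\frac{8\bar Ht}{T+1}+16\log\frac{T+1}{T+1-t},\qquad0\le t\le T.$$
For $y\ne X$, the coordinate difference $Y_\gamma(y)-Y_\gamma(X)$ has law $\mathcal N(-\gamma,2\gamma)$. Hence
$$\mathbb E\sum_{y\ne X}e^{(Y_\gamma(y)-Y_\gamma(X))/2}\le Ne^{-\gamma/4}.\tag{20}$$
In particular, the largest coordinate misidentifies $X$ with probability at most $Ne^{-\gamma/4}$. The simplex has squared diameter at most two, so $\mu_k(\gamma)\lesssim\min\{1,Ne^{-\gamma/4}\}$.

Put $r=\bar H/T$ and $y_t=(T+1)/(T+2-t)$. The increments are increasing and satisfy
$$\Delta_t\le\frac{8\bar H+32y_t}{T+1}\lesssim ry_t.$$
If $y_t>2$, then $\gamma_{t-1}\ge4\bar H+16\log y_t$. It follows that, for every $t$,
$$\mu_k(\gamma_{t-1})\lesssim y_t^{-4}\lesssim\min\{1,(r/\Delta_t)^4\}.$$
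Proposition 3 now gives
$$\mathcal E_k(PF)\lesssim\int_0^\infty\min\{1,(r/s)^4\}\,ks^{k-1}\,ds\lesssim r^k.\tag{21}$$

Use the decoder $D(x\mid z)\propto e^{z_T(x)}$. Its cost is at most $\mathbb E[-\log D(X\mid Z)]$. By (20) and the inequality $\log(1+\sum_ys_y)\le\sum_y\sqrt{s_y}$, this is at most
$$Ne^{-\gamma_T/4}\le Ne^{-\bar H}(T+1)^{-4}.\tag{22}$$
Taking $\bar H=\log N$ proves the bound for $\mathcal P_N$.

**Smoothed laws.** Let $X=U+\sqrt\eta W$. If $T=1$, take $Z_1=X$, the identity decoder, and the Gaussian $\mathcal N(0,(1+\eta)I_d)$. Convexity of KL bounds the gap by $H/2$. This is $\lesssim H^k$ because $H\ge\log2$.

For $T\ge2$, use two stages of $T_1=\lfloor T/2\rfloor$ and $T_2=T-T_1$ steps. Fix a $\sqrt{\eta d}$-net inside the ball of radius $\sqrt d$, of size
$$N\le(1+2/\sqrt\eta)^d\le e^{2H}.$$
Draw $X'=X+\sqrt\eta W'$ with fresh standard Gaussian noise. Let $V$ be the net point nearest to the projection of $X'$ onto the ball.

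The first stage is the one-hot diffusion of $V$ with $\bar H=4H$. By (21), it contributes $\lesssim(H/T)^k$. By (20) and (22), its last latent determines a net point $\hat V$ with $\mathbb P(\hat V\ne V)\le e^{-2H}\le\eta^2$.

For the second stage, set $b=2/\eta$. Run a fresh Brownian bridge $Y$ from $0$ to $bX$ over $[0,b]$, and record it at the times $bt/T_2$ for $1\le t\le T_2$. Neither stage depends on the data law. The decoder $X=Y_b/b$ has zero cost.

To bound the second stage, put $U'=(U+X')/2$. Then
$$X-U'=\tfrac12\sqrt\eta\,(W-W')\sim\mathcal N(0,I_d/b),$$
and this vector is independent of $U$, $X'$ and the first-stage latents. Conditionally on those latents, we thus have $Y_\gamma=\gamma U'+B_\gamma$ for an independent Brownian motion $B$. By Proposition 3 with constant increments and conditional Jensen, the second stage contributes
$$\lesssim(b/T)^k\,\mathbb E\|U'-\mathbb E[U'\mid Z_{\le T_1}]\|^{2k}\lesssim(b/T)^k\,\mathbb E\|U'-\hat V\|^{2k}.$$
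Projection onto the ball does not increase the distance to $U$, so
$$\|U'-\hat V\|\le\tfrac32\|X'-U\|+\sqrt{\eta d}+2\sqrt d\,\mathbf 1\{\hat V\ne V\}.$$
The $2k$-th moment of the right side is $\lesssim(\eta d)^k$. The second stage therefore contributes $\lesssim(d/T)^k\lesssim(H/T)^k$. □
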